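\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SPD}{\mathbb{S}_{++}^{n}}
\newcommand{\Sym}{\mathbb{S}^{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}

\title{HESSIAN CONDITIONING OVER COVARIANCE MATRICES\\
FROM THE POWER MEAN INEQUALITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local speed of gradient descent over covariance matrices depends on the
metric through the condition number of the Riemannian Hessian. Li, Mishra,
Jawanpuria and Mostajeran recently studied this number for a two-parameter
family that includes the Euclidean, Bures--Wasserstein and affine-invariant
metrics. Under pure-power hypotheses on the Euclidean Hessian, they proved a
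lower bound, an exact formula, and a criterion for the two to agree. We give a
simpler proof of their theorem under the same hypotheses. One identity writes
every eigenvalue as a weighted geometric mean of two fixed eigenvalues and a
power mean. The power mean inequality for two numbers then gives both ends of
the spectrum at once. The same identity yields a closed form for the
log-Euclidean metric, which lies outside the family.
\end{abstract}

\noindent\textbf{Keywords.} Covariance matrices, Riemannian optimization,
condition number, kernel metrics, power means

\section{INTRODUCTION}

Estimating a covariance or learning a Mahalanobis distance means minimizing a
function over the cone $\SPD$ of symmetric positive-definite (SPD) matrices.
This cone is open in the space $\Sym$ of symmetric matrices and carries many
Riemannian metrics. The usual ones belong to the kernel class of Hiai and Petz
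\cite{hiai}. All metrics give the same critical points, but they give different
Hessian condition numbers there, and so different local rates of descent
\cite{boumal}.

Several papers measure this effect. Han et al.\ \cite{han} express the extreme
Hessian eigenvalues at a minimizer through a generalized Rayleigh quotient, and
use it to compare the Bures--Wasserstein and affine-invariant metrics. Zhou et
al.\ \cite{zhou} carry the comparison to the Alpha-Procrustes metrics. Our
starting point is the work of Li et al.\ \cite{li}, who introduce a family
indexed by two real numbers $(p,q)$. Their main theorem has three parts: a floor
on the condition number that involves the metric only through $p+q$
\cite[Proposition~3]{li}, an exact formula \cite[Proposition~6]{li}, and a
description of the members that reach the floor
\cite[Corollary~4, Proposition~5 and (18)]{li}.

The exact formula is the substantial part, and the proof in \cite{li} is the
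only one we know. It puts the eigenvalues in a hyperbolic normal form, takes
logarithms, and solves two extremal problems in two variables. The minimum is
located according to the sign of a parameter. The maximum is located by joint
convexity on a square, followed by a comparison of the corners.

\textbf{Contributions.} We replace the normal form and both extremal problems by
the identity \eqref{eq:key}. It shows each eigenvalue to be an average of
numbers that already lie in the claimed range, so a single step bounds the
spectrum above and below, for all signs of the parameters. We prove all three
parts of the theorem, as Propositions~\ref{prop:floor} and~\ref{prop:exact} and
Corollaries~\ref{cor:attain} and~\ref{cor:mono}, without assuming any result of
\cite{li}. The floor was already immediate once the Hessian is identified, and
we claim no new idea for it. Finally, we apply the identity to the
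log-Euclidean metric, whose conditioning is reported numerically in \cite{li}.

\section{THE METRICS AND THE MEANS}

\textbf{Kernel metrics.}
A \emph{weight} is a smooth, symmetric, positive function $\phi$ on
$(0,\infty)^2$. It has \emph{degree} $r$ if $\phi(tx,ty)=t^r\phi(x,y)$ for all
$t>0$. Let $X\in\SPD$ have eigenvalues $d_1\leq\dots\leq d_n$ and orthonormal
eigenvectors $w_1,\dots,w_n$. The \emph{frames}
\[
E_{ii}=w_iw_i^{\top},\qquad
E_{ij}=\tfrac1{\sqrt2}\bigl(w_iw_j^{\top}+w_jw_i^{\top}\bigr)\quad(i<j)
\]
form an orthonormal basis of $\Sym$ for the trace inner product. The kernel
metric of $\phi$ \cite{hiai} is given by
\begin{equation}
g^{\phi}_X(U,U)=\sum_{i\leq j}\frac{z_{ij}^2}{\phi(d_i,d_j)}
\qquad\text{for } U=\sum_{i\leq j}z_{ij}E_{ij}.
\label{eq:kernel}
\end{equation}

\textbf{The family.}
For real $p$ and $q$, the metric of \cite{li} is
$g_X(U,V)=\tfrac12\,4^{1-(p-q)^2}\tr(LV)$, where $X^pLX^q+X^qLX^p=U$. The map
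$L\mapsto U$ multiplies $E_{ij}$ by $d_i^pd_j^q+d_i^qd_j^p$. This is therefore
the kernel metric of
\begin{equation}
\phi_{p,q}(x,y)=4^{(p-q)^2}\,\frac{x^py^q+x^qy^p}{2},
\label{eq:weight}
\end{equation}
a weight of degree $r=p+q$. The pairs $(0,0)$, $(1,0)$ and $(1,1)$ give the
Euclidean, Bures--Wasserstein and affine-invariant metrics.

\textbf{Power means.}
For $u,v>0$ put $M_\delta(u,v)=\bigl((u^\delta+v^\delta)/2\bigr)^{1/\delta}$
when $0<\delta\leq1$, and $M_0(u,v)=\sqrt{uv}$. We use the classical inequality
\cite[Chapter~II]{hlp}
\begin{equation}
\sqrt{uv}\ \leq\ M_\delta(u,v)\ \leq\ \frac{u+v}{2}\qquad(0\leq\delta\leq1).
\label{eq:pm}
\end{equation}
For $\delta>0$, raise all three terms to the power $\delta$. The left half is
then $(u^{\delta/2}-v^{\delta/2})^2\geq0$, and the right half is the concavity
of $z\mapsto z^\delta$. The case $\delta=0$ is the left half at $\delta=1$.

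\section{THE ROLE OF THE POWER MEAN IN HESSIAN CONDITIONING}

Let $f$ be twice continuously differentiable on $\SPD$, with a critical point
$X_\star$ at which the Euclidean Hessian $\mathcal B=\nabla^2f(X_\star)$ is
positive definite. From now on the eigenvalues $d_i$ and the frames are those of
$X_\star$, and $\kappa=d_n/d_1$. We denote by $\kappa_\phi$ the ratio of the
largest to the smallest eigenvalue of the Riemannian Hessian $\Hess f(X_\star)$
in the metric $g^\phi$, and by $\kappa_{p,q}$ its value for the weight
\eqref{eq:weight}. Set
\[
b_{ij}=\tr\bigl(E_{ij}\,\mathcal B[E_{ij}]\bigr),\qquad
\lambda_{ij}=\phi(d_i,d_j)\,b_{ij}\qquad(i\leq j).
\]

We keep the hypotheses and terminology of \cite{li}, where $r^\star$ is also
written $2-\gamma$. Given $c>0$ and a real $r^\star$, the operator $\mathcal B$
has the \emph{diagonal pure power} if $b_{ii}=c\,d_i^{-r^\star}$ for all $i$,
and the \emph{full pure power} if $b_{ij}=c\,(d_id_j)^{-r^\star/2}$ for all
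$i\leq j$. It is a \emph{Schur multiplier} if every frame is an eigenvector of
it. For a weight of degree $r$ we write $s=r-r^\star$.

The first statement combines the Rayleigh quotient used in \cite{han} with the
comparison of two frames used in \cite{li}.

\begin{proposition}[The floor]
\label{prop:floor}
For every weight $\phi$,
\begin{equation}
\kappa_\phi\ \geq\ \frac{\max\lambda_{ij}}{\min\lambda_{ij}},
\label{eq:ratio}
\end{equation}
with equality if $\mathcal B$ is a Schur multiplier. If $\phi$ has degree $r$
and $\mathcal B$ has the diagonal pure power, then the right side is at least
$\kappa^{|s|}$, whether or not $\mathcal B$ is a Schur multiplier.
\end{proposition}

\begin{proof}
Let $\eta$ be the geodesic with $\eta(0)=X_\star$ and $\eta'(0)=U$. Since
$\nabla f(X_\star)=0$, the chain rule gives
\[
g^\phi\bigl(\Hess f(X_\star)[U],U\bigr)=(f\circ\eta)''(0)
=\tr\bigl(U\,\mathcal B[U]\bigr).
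\]
The Hessian is self-adjoint for $g^\phi$, so its extreme eigenvalues are the
extreme values of $\tr(U\,\mathcal B[U])/g^\phi(U,U)$ over $U\neq0$. This
quotient equals $\lambda_{ij}$ at $E_{ij}$, which proves \eqref{eq:ratio}. For a
Schur multiplier it is the average of the $\lambda_{ij}$ with weights
proportional to the terms of \eqref{eq:kernel}, which proves equality. Under the
last hypotheses $\lambda_{ii}=c\,\phi(1,1)\,d_i^{\,s}$, so the larger of
$\lambda_{11}$ and $\lambda_{nn}$ is $\kappa^{|s|}$ times the smaller.
\end{proof}

\begin{proposition}[The exact condition number]
\label{prop:exact}
Let $\mathcal B$ be a Schur multiplier with the full pure power. For all real
$p$ and $q$, with $s=p+q-r^\star$ and $a=p-q$,
\begin{equation}
\kappa_{p,q}=\max\Bigl\{\kappa^{|s|},\
\kappa^{|s|/2}\cosh\bigl(\tfrac a2\log\kappa\bigr)\Bigr\}.
\label{eq:exact}
\end{equation}
\end{proposition}

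\begin{proof}
If $\kappa=1$, all $\lambda_{ij}$ coincide and both sides equal $1$. Otherwise
write $d_i=d_1\kappa^{t_i}$ with $0=t_1\leq\dots\leq t_n=1$, and put
$u=\kappa^{p-r^\star/2}$ and $v=\kappa^{q-r^\star/2}$. For $i\leq j$ and
$M=M_{t_j-t_i}(u,v)$,
\begin{equation}
\frac{\lambda_{ij}}{\lambda_{11}}
=\frac{u^{t_i}v^{t_j}+u^{t_j}v^{t_i}}{2}
=(uv)^{t_i}\cdot M^{\,t_j-t_i}\cdot 1^{\,1-t_j}.
\label{eq:key}
\end{equation}
The three exponents on the right are nonnegative and sum to one, so this is a
weighted geometric mean of $uv$, $M$ and $1$. By \eqref{eq:pm}, these three
numbers lie in the interval
\[
\Bigl[\,\min\{1,uv\},\ \max\bigl\{1,uv,\tfrac{u+v}2\bigr\}\Bigr],
\]
and hence so does their mean. Both endpoints occur, because \eqref{eq:key}
equals $1$, $uv$ and $\tfrac{u+v}2$ at $(i,j)=(1,1)$, $(n,n)$ and $(1,n)$.
Equality in \eqref{eq:ratio} now gives
\begin{equation}
\kappa_{p,q}=\frac{\max\{1,\,uv,\,(u+v)/2\}}{\min\{1,\,uv\}}.
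\label{eq:uv}
\end{equation}
This is \eqref{eq:exact}, since $uv=\kappa^s$ and
$\tfrac{u+v}2=\kappa^{s/2}\cosh(\tfrac a2\log\kappa)$.
\end{proof}

When $t_i+t_j=1$, the middle term of \eqref{eq:key} is a Heinz mean of $u$ and
$v$, which is well known to lie between their geometric and arithmetic means
\cite{bhatia}. Here the sum $t_i+t_j$ ranges over $[0,2]$, and this brings in
the two further values $1$ and $uv$.

\section{CONSEQUENCES FOR CHOOSING $p$ AND $q$}

In this section $\mathcal B$ is a Schur multiplier with the full pure power.

\textbf{A given solution.}
Comparing the two entries of \eqref{eq:exact} gives the following.

\begin{corollary}[Members that reach the floor]
\label{cor:attain}
Every member with $p=q$ has $\kappa_{p,q}=\kappa^{|s|}$. For $\kappa>1$, a
general member has $\kappa_{p,q}=\kappa^{|s|}$ if and only if
\begin{equation}
|p-q|\ \leq\ \frac{2}{\log\kappa}\arccosh\bigl(\kappa^{|s|/2}\bigr).
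\label{eq:band}
\end{equation}
At $r=r^\star$ one has $\kappa_{p,q}=\cosh(\tfrac a2\log\kappa)$. For $\kappa>1$
this increases strictly with $|a|$, and $p=q=r^\star/2$ is the only minimizer.
\end{corollary}

Since $\arccosh z=\log(2z)+O(z^{-2})$, for fixed $s\neq0$ the right side of
\eqref{eq:band} is $|s|+2\log2/\log\kappa+O(\kappa^{-|s|})$ as
$\kappa\to\infty$. This is the expansion in \cite[(18)]{li}.

\textbf{All solutions at once.}
Li et al.\ also give a sufficient condition that does not involve $\kappa$. For
any weight of degree $r$, the $\lambda_{ij}$ are the values at $(d_i,d_j)$ of
\[
\lambda(x,y)=c\,\phi(x,y)(xy)^{-r^\star/2}.
\]
If $\lambda$ is nondecreasing in both arguments, or nonincreasing in both, then
each $\lambda_{ij}$ lies between $\lambda_{11}$ and $\lambda_{nn}$, and
Proposition~\ref{prop:floor} gives $\kappa_\phi=\kappa^{|s|}$. Within the family
this condition can be decided without differentiating.

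\begin{corollary}[Monotone members]
\label{cor:mono}
For $\phi=\phi_{p,q}$ the following are equivalent:
\begin{enumerate}
\item[(i)] $|p-q|\leq|r-r^\star|$;
\item[(ii)] $\lambda$ is monotone in each argument on $(0,\infty)^2$;
\item[(iii)] the floor is reached for every value of $\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\alpha=p-r^\star/2$ and $\beta=q-r^\star/2$. Then $\lambda$ is a positive
multiple of $x^\alpha y^\beta+x^\beta y^\alpha$, and (i) says that
$4\alpha\beta=s^2-a^2\geq0$. In that case all four powers are monotone in the
same direction, which gives (ii) and, by the paragraph above, (iii). Suppose
instead that $\alpha\beta<0$. Then $\lambda(x,1)\to\infty$ both as $x\to0$ and
as $x\to\infty$, so (ii) fails. Also $\max\{\alpha,\beta\}>\max\{0,s\}$, so
$(\kappa^\alpha+\kappa^\beta)/2>\max\{1,\kappa^s\}$ for large $\kappa$, and
(iii) fails by \eqref{eq:uv}.
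\end{proof}

This completes the proof of the theorem of \cite{li}.

\section{A WEIGHT OUTSIDE THE FAMILY}

The identity \eqref{eq:key} does not depend on the mean having only two terms.
It therefore applies to averages of members of the same degree.

\begin{proposition}[Averaged weights]
\label{prop:mix}
Let $\phi(x,y)=(xy)^{r/2}\,\E[(y/x)^Z]$, where $Z$ is a bounded random variable
with the same law as $-Z$. If $\mathcal B$ is a Schur multiplier with the full
pure power, then
\[
\kappa_\phi=\max\bigl\{\kappa^{|s|},\ \kappa^{|s|/2}\,\E[\kappa^Z]\bigr\}.
\]
\end{proposition}

\begin{proof}
We may assume $\kappa>1$. Take $t_i$ as before, and put $W=\kappa^{s/2+Z}$ and
$\delta=t_j-t_i$. Let $M=(\E[W^\delta])^{1/\delta}$ if $\delta>0$, and
$M=\kappa^{s/2}$ if $\delta=0$. Then
\[
\lambda_{ij}/\lambda_{11}=(\kappa^s)^{t_i}\cdot M^{\,t_j-t_i}\cdot1^{\,1-t_j}.
\]
Since $\E[Z]=0$, Jensen's inequality gives $\kappa^{s/2}\leq M\leq\E[W]$. So
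every such ratio lies between $\min\{1,\kappa^s\}$ and
$\max\{1,\kappa^s,\E[W]\}$. The values $1$, $\kappa^s$ and $\E[W]$ occur at
$(1,1)$, $(n,n)$ and $(1,n)$, and equality in \eqref{eq:ratio} gives the claim.
\end{proof}

\textbf{The log-Euclidean metric.}
Its weight is the squared logarithmic mean \cite[Theorem~2.1]{hiai},
\[
\phi(x,y)=\Bigl(\frac{x-y}{\log x-\log y}\Bigr)^{2}
=xy\,\Bigl(\int_{-1/2}^{1/2}(y/x)^z\,dz\Bigr)^{2}.
\]
This is the case where $r=2$ and $Z$ is the sum of two independent uniform
variables on $[-\tfrac12,\tfrac12]$. For $\kappa>1$ and $s=2-r^\star$,
Proposition~\ref{prop:mix} gives
\begin{equation}
\kappa_\phi=\max\Bigl\{\kappa^{|s|},\
\kappa^{|s|/2}\,\frac{(\kappa-1)^2}{\kappa\log^2\kappa}\Bigr\}.
\label{eq:le}
\end{equation}

\textbf{Comparison with reported values.}
The experiment in \cite[Table~1]{li} has $\kappa=9836$, for which the fraction
in \eqref{eq:le} is about $116.3$. At $r^\star=0$, $2$ and $4$, formula
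\eqref{eq:le} gives $\log_{10}\kappa_\phi\approx7.99$, $2.07$ and $7.99$. These
are the three log-Euclidean entries of that table.

\section{CONCLUSION}

For a Schur multiplier with the full pure power, each Hessian eigenvalue in the
$(p,q)$ family is, up to a common factor, a weighted geometric mean of $1$, $uv$
and a power mean of $u$ and $v$. The exact condition number of Li et al.\
follows from this identity and the power mean inequality, and their attainment
criteria follow from that formula. The same argument covers averages of members
of one degree, among them the log-Euclidean metric.

\begin{thebibliography}{9}

\bibitem{hiai}
F.~Hiai and D.~Petz, ``Riemannian metrics on positive definite matrices related
to means,'' \emph{Linear Algebra Appl.}, vol.~430, pp.~3105--3130, 2009.
arXiv:0809.4974.

\bibitem{boumal}
N.~Boumal, \emph{An Introduction to Optimization on Smooth Manifolds}.
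Cambridge University Press, 2023.

\bibitem{han}
A.~Han, B.~Mishra, P.~Jawanpuria, and J.~Gao, ``On Riemannian optimization over
positive definite matrices with the Bures--Wasserstein geometry,'' in
\emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2106.00286.

\bibitem{zhou}
D.~Zhou, K.~Yano, and M.~Sugiyama, ``Riemannian optimization over symmetric
positive definite matrices with the Alpha-Procrustes geometry,''
arXiv:2605.00396, 2026.

\bibitem{li}
Y.~Li, B.~Mishra, P.~Jawanpuria, and C.~Mostajeran, ``Optimization over
covariance matrices with a parameterized metric,'' arXiv:2609.17089, 2026.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd ed.
Cambridge University Press, 1952.

\bibitem{bhatia}
R.~Bhatia, ``Interpolating the arithmetic--geometric mean inequality and its
operator version,'' \emph{Linear Algebra Appl.}, vol.~413, pp.~355--363, 2006.

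\end{thebibliography}

\end{document}
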